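# Beyond Pairs: How Many Trajectories per Agent Remove Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal world simulator can be fitted to groups of observational trajectories that share a hidden persona, such as several trips by one driver. We determine how large the groups must be for its bounds to be informative, with no restriction on the persona. Suppose that an intervention can reach $N$ local contexts, that each agent visits each of them with probability at least $\delta$, and that $n$ agents are observed. In the worst case over causal diagrams, a narrow and valid interval requires

$$k=\Theta\Big(\tfrac1\delta\log\big(1+\sqrt{N\delta}+\tfrac{N}{\log n}\big)\Big)$$

trajectories per agent, and that many suffice. Pairs can therefore leave the interval equal to $[0,1]$, but for mechanisms with bounded memory the required group size is only logarithmic in the horizon. The upper bound is attained by splicing an agent's trajectories and attaching a signed weight. The resulting interval remains valid when overlap fails. We also locate two limits of this result. For one intervention after $t$ binary tokens with full memory, the worst-case width is $\Theta(\min\{1,2^t/k^2\})$. For cross-world queries on $L$ tokens and polynomially many agents, matching an observer of the persona takes $\widetilde\Theta(L^2)$ trajectories per agent.

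## 1 Introduction

Logged trajectories reflect persistent traits that the logs omit, including a player's skill and a patient's frailty. Such a trait can affect both actions and their consequences. CaLM (Anonymous, 2027) addresses this by fitting a graph-constrained Transformer to *pairs* of trajectories with shared latent factors. Its main theorem shows that the exactly fitted class spans the narrowest interval consistent with the diagram and the paired distribution. The theorem does not say how wide that interval is. App. A.1.1 of that paper also notes that its non-identifiability example does not settle the case of shared latent factors.

Two extremes are understood. With infinitely many observations per unit, unit-level confounders can be adjusted for (Weinstein & Blei, 2024). With finitely many observations and a single treatment, panel methods give bounds (Chernozhukov et al., 2013; Lee & Weidner, 2026). If a sequence of actions is regarded as one treatment, those methods rely on trajectories that display the entire sequence, and such trajectories are exponentially rare. The next example shows that pairs can fail even when each individual action is common.

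**Example 1.** A two-lane road has three warning signs. On each trip, one sign is chosen uniformly and lit. A driver has a hidden persona $b\in\{0,1\}^3$ and changes lanes at sign $t$ exactly when it is lit and $b_t=1$. Would the driver finish in the original lane if all three signs were lit?

In one population, $b$ is uniform over strings of even parity. In another, it is uniform over strings of odd parity. Two trips reveal at most two bits, so the populations have the same paired distribution. The answers are $1$ and $0$. Longer records sometimes reveal all three bits. However, if the persona also affects which sign is lit, the drivers with complete records are a biased sample. □

This leads to a basic question about data collection: how many trajectories per agent can replace an experiment? Our contributions are as follows.

1. We determine the required number up to constant factors, jointly in the number of contexts, the overlap, and the number of agents (Thms. 5 and 8). For long horizons, we obtain the leading constant (Cor. 9).
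2. We give an explicit procedure, *weighted stitching*, that attains this number and has finite-sample coverage for every persona model (Def. 6 and Prop. 7).
3. We prove that full-history mechanisms can require exponentially large groups, with the exact exponent (Thm. 10). We also prove an exponential separation between interventional and cross-world queries (Thm. 11).

App. B discusses earlier work and the origins of the techniques.

## 2 Persona Models and Coverage Intervals

Let $\mathcal G$ be a directed graph on finite-valued tokens $\mathbf Z=(Z_1,\dots,Z_L)$, with all arrows pointing forward. Logarithms are natural.

**Definition 2 (Persona model).** A persona model $\mathcal M$ is a structural causal model (SCM) with mechanisms $Z_j=f_j(\mathbf{Pa}_j,H,U_j)$, where $H,U_1,\dots,U_L$ are independent. The *persona* $H$ has an arbitrary domain and distribution. A *group of size $k$* consists of $k$ trajectories generated with one draw of $H$ and independent draws of $\mathbf U$. We write $\Omega(\mathcal G)$ for the class of all persona models. □

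Let $P_h$ be the trajectory distribution given $H=h$. The group distribution is $P_k^{\mathcal M}=\mathbb E[P_H^{\otimes k}]$. For $k=2$, this is the shared-latent pairing in Eq. 12 of Anonymous (2027).

Let $p_{j,h}(\cdot\mid c)$ be the distribution of $f_j(c,h,U_j)$. An interventional query $Q$ consists of an intervention $do(\mathbf x)$ and a set $\mathcal E$ of trajectories. Its value is

$$P^{\mathcal M}(Q)=\mathbb E[P_H^{\mathbf x}(\mathcal E)],\qquad P_h^{\mathbf x}(\mathbf z)=\mathbf 1\{\mathbf z_{\mathbf X}=\mathbf x\}\prod_{Z_j\notin\mathbf X}p_{j,h}(z_j\mid\mathbf{pa}_j).\tag{1}$$

**Definition 3 (Overlap).** A *context* is a pair $(j,c)$, where $c$ is a value of $\mathbf{Pa}_j$. Its *rate* under $h$ is $P_h(\mathbf{Pa}_j=c)$. It is *reachable* if $Z_j\notin\mathbf X$ and $P_h^{\mathbf x}(\mathbf{Pa}_j=c)>0$. The class $\Omega(N,\delta)$ contains the models in which every persona has at most $N$ reachable contexts, each of rate at least $\delta$. □

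For example, consider intervening on the actions of a controlled Markov chain with $S$ states and horizon $T$. Then $N=O(ST)$, and $\delta$ bounds the probabilities of individual state–action pairs. The transitions may vary with time and persona. The logged actions may depend on the persona and the entire history.

### 2.1 Informative Simulators

The *coverage interval* $\mathcal I_k(\mathcal M)$ is the smallest closed interval containing $P^{\mathcal M'}(Q)$ for every $\mathcal M'\in\Omega(\mathcal G)$ with $P_k^{\mathcal M'}=P_k^{\mathcal M}$. Any simulator class that is fitted to groups and covers all persona models must span this interval. With $n$ independent groups, we call a data-dependent interval *honest* if it contains $P^{\mathcal M}(Q)$ with probability at least $0.95$ under every $\mathcal M\in\Omega(\mathcal G)$.

**Definition 4 (Sufficient group size).** Fix $\epsilon\in(0,1/4]$. A size $k\ge1$ is *sufficient* if, for every diagram, choice of alphabets, and interventional query, some honest interval has width at most $\epsilon$ with probability at least $0.95$ under every $\mathcal M\in\Omega(N,\delta)$. For $n=\infty$, we instead require $|\mathcal I_k(\mathcal M)|\le\epsilon$. The least sufficient size is $k^*(N,\delta,n)$. □

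Thus overlap is used only to obtain a small width. Coverage must hold without it. Throughout, $N\ge1$ and $0<\delta\le1/2$. With the convention $N/\log\infty=0$, define

$$\Phi(N,\delta,n)=\frac1\delta\log\Big(1+\sqrt{N\delta}+\frac N{\log n}\Big).\tag{2}$$

**Theorem 5 (Limitation of small groups).**

*(a) If $N(1-\delta)^k>2k\log(8k^2)$, there are a query on $2N$ binary tokens and a model $\mathcal M\in\Omega(N,\delta)$ with $\mathcal I_k(\mathcal M)=[0,1]$.*

*(b) There is an absolute constant $c>0$ such that $k^*(N,\delta,n)\ge c\,\Phi(N,\delta,n)$ for all $2\le n\le\infty$.*

*Both statements remain true if the analyst knows that the model belongs to $\Omega(N,\delta)$.* □

The proof is in App. A.2. It concerns the information in the data, so it applies to every architecture and training method.

## 3 Removing Confounding by Weighted Stitching

**Stitching.** Given one agent's trajectories, we construct a trajectory $\mathbf Z^*$ from left to right. An intervened token receives its prescribed value. For any other token, let $\tau_j$ be the index of the first logged trajectory whose values on $\mathbf{Pa}_j$ agree with $\mathbf Z^*$. Copy token $j$ from that trajectory. Stitching *fails* if there is no such trajectory.

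With unlimited trajectories and positive rates, $\mathbf Z^*$ has exactly the distribution $P_h^{\mathbf x}$. This holds even though one logged trajectory may supply many tokens, and it requires no estimate of $h$. With $k$ trajectories, the failure probability on $\Omega(N,\delta)$ is at most $N(1-\delta)^k$.

**Weighting.** The optimal group size can be so small that stitching almost always fails. We then need to give the successful agents large weights. Inverse success probabilities are unavailable because they depend on the persona. We instead use a signed weight whose conditional expectation always lies in $[0,1]$.

For $d\ge1$, define a polynomial $\varphi_d$ of degree $d$ by the Fejér kernel

$$\varphi_d(\sin^2\theta)=\Big(\frac{\sin((d+1)\theta)}{(d+1)\sin\theta}\Big)^2.\tag{3}$$

It satisfies $\varphi_d(0)=1$ and $0\le\varphi_d\le1$ on $[0,1]$. Given an integer budget $B\ge0$ and positive integers $d_1,d_2,\dots$, let

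$$S_R(v_1,\dots,v_R)=\sum_{\substack{f_1,\dots,f_R\ge1\\ \sum_i f_id_i\le B}}\ \prod_{i=1}^R\varphi_{d_i}(v_i)^{f_i-1}\big(1-\varphi_{d_i}(v_i)\big),\tag{4}$$

with $S_0=1$. This polynomial has total degree at most $B$ and is divisible by every $v_i$. It therefore has a unique expansion

$$S_R(v)=\sum_{\kappa_1,\dots,\kappa_R\ge1}W(\kappa)\prod_{i=1}^Rv_i(1-v_i)^{\kappa_i-1},\qquad W(\kappa)=0\ \text{ if }\ \sum_i\kappa_i>B.\tag{5}$$

**Definition 6 (Weighted stitching).** Fix $B$, $(d_i)$, and integers $t_0\ge0$ and $s\ge1$. Run stitching on a group of size $k=t_0+sB$. If it fails, set $W=0$. Otherwise:

1. List the distinct indices $\tau_j>t_0$ as $T_1>\dots>T_R$, and put $T_{R+1}=t_0$.
2. Compute the gaps $G_i=T_i-T_{i+1}$ and their block lengths $K_i=\lceil G_i/s\rceil$.
3. Return $\mathbf Z^*$ with weight $W=W(K_1,\dots,K_R)$. □

The weight can be computed in time polynomial in $B$ by dynamic programming over $i$ and the spent budget. Unweighted stitching is the case $B=0$.

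**Proposition 7 (Coverage without overlap).** *For every persona model and every choice of parameters, $|W|\le18^B$ and*

$$\mathbb E[W\mathbf 1\{\mathbf Z^*\in\mathcal E\}\mid H=h]\ \le\ P_h^{\mathbf x}(\mathcal E)\ \le\ 1-\mathbb E[W\mathbf 1\{\mathbf Z^*\notin\mathcal E\}\mid H=h].\tag{6}$$

□

The proof is in App. A.3. Averaging Eq. 6 over personas gives observable bounds of width $1-\mathbb EW$.

**Optimal group size.** A suitable choice of parameters matches Theorem 5 in every regime.

**Theorem 8 (Optimal group size).** *There are an absolute constant $c>0$ and constants $C,n_0$ depending only on $\epsilon$ such that, for all $N$, $\delta$, and $n_0\le n\le\infty$,*

$$c\,\Phi(N,\delta,n)\le k^*(N,\delta,n)\le C\,\Phi(N,\delta,n).\tag{7}$$

*Weighted stitching attains the upper bound.* □

For a single context, the answer has order $\max\{\delta^{-1/2},1/(\delta\log n)\}$. Additional agents thus compensate for short records only logarithmically. With unlimited agents, the answer has order $\sqrt{N/\delta}$ for $N\le1/\delta$ and $\delta^{-1}\log(eN\delta)$ for $N\ge1/\delta$.

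**Corollary 9 (Long horizons and large alphabets).** *Let $n\ge n_0$.*

*(a) For fixed $\delta$ and $\epsilon$, as $N\to\infty$ and uniformly in $n$,*

$$k^*(N,\delta,n)=(1+o(1))\,\frac{\log N}{-\log(1-\delta)}.$$

*(b) On $L$ tokens, $C\,\Phi(eL,\delta/\log(e/\delta),n)$ trajectories per agent suffice, whatever the value of $N$.* □

The proofs of both results are in App. A.4.

**Factual evidence.** Eq. 6 and the width bound behind Theorem 8 hold for each persona separately. They can therefore be averaged over the posterior of $H$ given evidence from one further trajectory. The distribution of groups of size $k+1$ then bounds the query in which the persona is retained and private noise is redrawn. If the evidence ends at the replaced action, we include the factual prefix in $\mathbf x$. The query is then the usual SCM counterfactual, because later noise is independent of the evidence and the persona.

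## 4 Full Histories and Cross-World Queries

### 4.1 Full-History Mechanisms

In the driving and chess examples of Anonymous (2027), each mechanism reads the entire history. Contexts can then be exponentially rare even if every action is likely at every history.

Consider a prefix $S$ with $D\ge2$ possible values, a binary action $A$, and a binary outcome $Y$, with arrows $S\to A\to Y$ and $S\to Y$. Let $\Omega_D$ contain the models in which every persona takes each action with probability at least $1/4$ after every prefix.

**Theorem 10 (Cost of full memory).** *For the query $P(Y_{A=1}=1)$, there is an absolute constant $c>0$ such that, for all $k\ge1$ and $D\ge2$,*

$$c\min\{1,D/k^2\}\le\sup_{\mathcal M\in\Omega_D}|\mathcal I_k(\mathcal M)|\le\min\{1,4D/k^2\}.\tag{8}$$

□

The proof is in App. A.5. For an intervention after $t$ binary tokens, a sufficiently small fixed width requires $\Theta(2^{t/2})$ trajectories per agent in the worst case, even with infinitely many agents.

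### 4.2 Cross-World Queries

A *two-world query* is a joint event for $(\mathbf Z_{\mathbf x},\mathbf Z_{\mathbf x'})$, evaluated with the same $H$ and $\mathbf U$. Either intervention may be empty. Observing the persona need not identify such a query, so we compare with an analyst who observes it.

Let $l(h)$ and $u(h)$ be the sharp bounds over unconfounded SCMs with diagram $\mathcal G$ and distribution $P_h$. The *oracle interval* is $[\mathbb E\,l(H),\mathbb E\,u(H)]$. Consider models on $L$ binary tokens in which every context has rate at least $\delta$ under every persona. Let $k^\times(L,\delta,n)$ be the least $k$ such that, for every diagram and two-world query, some honest interval lies in the $\epsilon$-neighborhood of the oracle interval with probability at least $0.95$ under each such model. For $n=\infty$, we require this of the coverage interval.

**Theorem 11 (Cost of a second world).** *There are $c>0$, $C=C(\epsilon,\delta)$, and $n_0=n_0(\epsilon)$ such that, for $L\ge2$ and $n_0\le n\le\infty$,*

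$$c\Big(L+\frac{L^2}{\log(nL)}\Big)\le k^\times(L,\delta,n)\le CL^2\log L.\tag{9}$$

□

The proof is in App. A.6. In the same class, $N\le L/\delta$, so interventional queries need only $O(\log L)$ trajectories per agent for fixed $\delta$. This separates the second and third layers of Pearl's hierarchy (Bareinboim et al., 2022) exponentially, even after allowing for the ambiguity that remains when the persona is observed.

## 5 Conclusion

We determined how many trajectories per agent make bounds under persistent confounding informative. Pairs do not suffice in general. With local overlap, logarithmically many trajectories suffice for any intervention, regardless of the complexity of the persona. Cross-world queries raise the cost to a polynomial in the horizon, and unrestricted memory can raise it to an exponential.

**Limitations.** The upper bounds assume a correct diagram and confounders that persist across a group. The lower bounds are worst-case statements. The constants are large, and our choice of weights uses $n_0=e^{O(1/\epsilon)}$, whereas unweighted stitching needs only $O(\epsilon^{-2})$ agents. Theorem 11 is tight up to logarithms for polynomial $n$, but leaves a gap between $L$ and $L^2\log L$ at $n=\infty$. It controls joint probabilities additively and gives no useful guarantee after conditioning on a very rare trajectory.

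## References

Anonymous. CaLM: Causal language modeling for counterfactual world simulations. Submitted to *ICLR*, 2027.

E. Bareinboim, J. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, ACM, 2022.

J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *STOC*, 2018.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.

L. Davezies, X. D'Haultfœuille, and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879, 2021.

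A. de Paula and E. Tamer. Stochastic potential choices and outcomes. arXiv:2607.21413, 2026.

R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 2013.

S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, version of May 2026.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SIAM Journal on Computing*, 2012.

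R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

E. Weinstein and D. Blei. Hierarchical causal models. arXiv:2401.05330, 2024.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

# Appendix

## A Proofs

### A.1 Tools for the Lower Bounds

**Lemma 12 (Two models).** *Suppose $D_{\rm TV}(P_k^{\mathcal M_0},P_k^{\mathcal M_1})\le1/(2n)$. Under $\mathcal M_0$, every honest interval contains $P^{\mathcal M_1}(Q)$ with probability at least $0.45$. For $n=\infty$, $\mathcal I_k(\mathcal M_0)$ contains this value. In particular, $k$ is not sufficient if $\mathcal M_0\in\Omega(N,\delta)$ and the query values differ by more than $1/4$.* □

*Proof.* The distributions of the full data are at distance at most $1/2$, and honesty under $\mathcal M_1$ gives the first claim. Under $\mathcal M_0$, the interval then contains both values with probability at least $0.4$. For $n=\infty$, the group distributions coincide. □

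**Lemma 13 (Extrapolation).** *Let $m\ge1$ and $0<\eta\le1/10$. Put $y_0=\eta$ and $y_j=(2j-1)^2$ for $1\le j\le m$. There are weights $\sigma_j$ such that $\sum_{j=0}^m\sigma_jp(y_j)=p(0)$ for every polynomial of degree at most $m$, and*

$$1\le\sigma_0\le1+2\eta,\qquad\sum_{j=1}^m|\sigma_j|\sqrt{y_j}\;e^{(y_j-1)/(8m)}\le2\eta.\tag{10}$$

□

*Proof.* Take the Lagrange weights $\sigma_j=\prod_{i\ne j}y_i/(y_i-y_j)$. Then $\sigma_0\ge1$. For $j\ge1$, write $|\sigma_j|=\eta\Pi_j/(y_j-\eta)$, where $\Pi_j=\prod_{i\ge1,\,i\ne j}y_i/|y_i-y_j|$. The identity $y_i-y_j=4(i-j)(i+j-1)$ gives

$$\frac{\Pi_j}{\Pi_1}=\frac{(m-1)!\,m!}{(2j-1)(m-j)!\,(m+j-1)!}=\frac1{2j-1}\prod_{i=1}^{j-1}\Big(1-\frac j{m+i}\Big)\le\frac{e^{-j(j-1)/(2m)}}{2j-1}.$$

Wallis's product gives $\Pi_1\le4/\pi$. Hence $|\sigma_j|\le\frac32\eta\,y_j^{-3/2}e^{-(y_j-1)/(8m)}$. The second inequality in Eq. 10 follows from $\sum_{j\ge1}1/y_j\le\pi^2/8$. Finally, $\sum_j\sigma_j=1$ gives $\sigma_0\le1+2\eta$. □

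### A.2 Limitation of Small Groups

*Proof of Theorem 5.* Use binary tokens $A_1,Y_1,\dots,A_N,Y_N$, with arrows $A_s\to A_t$ for $s<t$ and $A_t\to Y_t$. A persona specifies an arbitrary joint distribution of the actions and a string $b\in\{0,1\}^N$. Set $Y_t=b_tA_t$. The query asks whether $\sum_tY_t$ is even when all actions are set to $1$.

There are $N$ reachable contexts, with rates $P_h(A_t=1)$. If $b$ is uniform subject to a prescribed parity, every proper subset of its bits is uniform. A group can therefore reveal the parity only if each $A_t$ equals $1$ in some trajectory. We use three action distributions.

**Covering construction.** For $m\in\{4k,8k^2\}$, choose independent uniform subsets $V_1,\dots,V_N\subseteq[m]$ of size $\lceil\delta m\rceil$. A fixed $k$-element set avoids $V_t$ with probability

$$\prod_{i=0}^{k-1}\Big(1-\frac{\lceil\delta m\rceil}{m-i}\Big)\ge q:=\Big(1-\frac{\lceil\delta m\rceil}{m-k}\Big)^k.$$

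If $\binom mke^{-Nq}<1$, we can fix the subsets so that every $k$-element set avoids at least one of them. In each trajectory, draw $J$ uniformly from $[m]$ and set $A_t=\mathbf 1\{J\in V_t\}$. All rates are at least $\delta$, but no group of size $k$ reveals all bits. The even and odd populations thus have the same group distribution, and the coverage interval is $[0,1]$.

For $m=8k^2$, we have $\lceil\delta m\rceil/(m-k)\le\delta+3/(14k)$. Hence

$$q\ge(1-\delta)^k\big(1-3/(7k)\big)^k\ge(1-\delta)^k/2.$$

Together with $\binom mk\le m^k$, this proves (a).

For $m=4k$ and $k\delta\ge1$, we have $q\ge(1-5\delta/3)^k\ge e^{-4k\delta}$ and $\binom mk<e^{3k}$. Since $3k\delta\le e^{2k\delta}$, the construction applies whenever $N\delta\ge e^{6k\delta}$. Taking $k=\lfloor\log(N\delta)/(6\delta)\rfloor$ and using monotonicity of sufficiency in $k$ gives

$$k^*\ge\frac{\log(N\delta)}{6\delta}\qquad\text{if }N\delta\ge e^{12}.\tag{11}$$

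**Independent actions.** Let the $A_t$ be independent Bernoulli$(\delta)$ variables, and put $\ell=\log(2n)$. The even and odd populations have group distributions at distance at most $(1-(1-\delta)^k)^N$. This is bounded by both $\exp(-Ne^{-2k\delta})$ and $(k\delta)^N$. For finite $n$, Lemma 12 gives

$$k^*\delta\ge\max\{\tfrac12\log(N/\ell),\,e^{-\ell/N}\}.\tag{12}$$

**Persona-dependent actions.** Apply Lemma 13 with $\eta=1/800$ and an integer

$$1\le m\le m_{\max}:=\tfrac12\sqrt{\eta/(N\delta)}.$$

For $\mathbf j\in\{0,\dots,m\}^N$, let $\nu(\mathbf j)$ count its nonzero entries. With $d=\lfloor N/2\rfloor$, define

$$\Psi(\mathbf j)=\prod_{t=1}^N\sigma_{j_t}\ \prod_{i=1}^d\Big(1-\frac{\nu(\mathbf j)}i\Big).\tag{13}$$

The second product vanishes for $1\le\nu\le d$. For $\nu>d$, its absolute value is $\binom{\nu-1}d\le2^N$. Thus $\Psi(\mathbf 0)=\sigma_0^N$, while

$$\sum_{\mathbf j\ne\mathbf 0}|\Psi(\mathbf j)|\le\sigma_0^N4^N(2\eta)^{N/2}\le\sigma_0^N/5.$$

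Define two models $\mathcal M_\pm$. Both draw $\mathbf j$ with probability proportional to $|\Psi(\mathbf j)|$. They then draw $b$ uniformly subject to $(-1)^{\sum_tb_t}=\pm\operatorname{sgn}\Psi(\mathbf j)$. Their query values differ by $\sum\Psi/\sum|\Psi|\ge2/3$.

Put $v_t=y_{j_t}/(4m^2)\le1$ and $\rho=4m^2\delta/\eta$, so that $N\rho\le1$. Each trajectory draws a seed that equals each $t\in[N]$ with probability $\rho$ and equals $0$ otherwise. Given seed $t\ge1$, set $A_t=1$ with probability $v_t$. All other actions are $0$. The rates are $\rho v_t\ge\delta$.

Condition on the $k$ seeds, which are independent of the persona. Let $n_t$ count those equal to $t$, and consider a group in which $A_t=1$ occurs $c_t$ times. If some $c_t=0$, the two models give this group the same probability. Otherwise, the difference of its probabilities is a multiple of

$$\sum_{\mathbf j}\Psi(\mathbf j)\prod_tv_t^{c_t}(1-v_t)^{n_t-c_t}.\tag{14}$$

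Expand the second product in Eq. 13 into terms that each depend on at most $d$ coordinates. Suppose at least $d+1$ indices satisfy $n_t\le m$. Each term then omits one such index $t$. Summing over $j_t$ gives zero by Lemma 13, because $v^{c_t}(1-v)^{n_t-c_t}$ has degree at most $m$ and vanishes at $0$.

Hence Eq. 14 can be nonzero only if at least $N-d\ge N/2$ indices satisfy $n_t>m$. Therefore

$$D_{\rm TV}(P_k^{\mathcal M_+},P_k^{\mathcal M_-})\le P\big(\mathrm{Bin}(k,N\rho)>Nm/2\big).$$

This is zero if $k\le Nm/2$. By the Chernoff bound, it is at most $(8ek\delta m/\eta)^{Nm/2}\le e^{-Nm/2}$ if $k\delta m\le\eta/(8e^2)$. Lemma 12 gives

$$k^*>\frac{Nm}2,\qquad\text{and also}\qquad k^*>\frac{\eta}{8e^2\delta m}\ \text{ if }Nm\ge2\ell.\tag{15}$$

**Combining the bounds.** Here $\gtrsim$ hides absolute constants. We first show that

$$k^*\delta\gtrsim\log(1+\sqrt{N\delta}).\tag{16}$$

For $N\delta\le\eta/4$, use Eq. 15 with $m=\lfloor m_{\max}\rfloor$. For $N\delta\ge e^{12}$, use Eq. 11. In between, it suffices to show $k^*\delta\gtrsim1$. If $\delta>\eta/4$, this follows from $k^*\ge1$. Otherwise, it follows from the first case with $N$ reduced to $\lfloor\eta/(4\delta)\rfloor$, since $k^*$ is nondecreasing in $N$.

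Next, for finite $n$, we show that $k^*\delta\gtrsim\log(1+N/\ell)$. If $N\ge\ell$, use Eq. 12. If $N<\ell$, put $m=\lceil2\ell/N\rceil\le3\ell/N$. When $m\le m_{\max}$, Eq. 15 gives $k^*\delta\gtrsim N/\ell$. When $m>m_{\max}$, we have $N/\ell<6\sqrt{N\delta/\eta}$, and Eq. 16 applies.

Since $\ell\le2\log n$, adding these two bounds proves (b). Every model used in the proof belongs to $\Omega(N,\delta)$. □

### A.3 Coverage without Overlap

Fix a persona $h$ and extend the group to an infinite independent sequence from $P_h$. Running Def. 6 on this sequence leaves $W$ unchanged. Indeed, $T_1>t_0+sB$ implies $\sum_iK_i>B$, and hence $W=0$. We analyze this infinite version.

**Lemma 14 (Independent lists).** *For each context $(j,c)$ of positive rate, list the values of $Z_j$ in the successive trajectories with $\mathbf{Pa}_j=c$. All entries of all lists are independent, and each entry of list $(j,c)$ has distribution $p_{j,h}(\cdot\mid c)$. Consequently,*

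$$P(\text{success},\ \mathbf Z^*=\mathbf z)\le P_h^{\mathbf x}(\mathbf z),$$

*with equality if all contexts of non-intervened tokens along $\mathbf z$ have positive rate.* □

*Proof.* Condition on tokens $1,\dots,j-1$ of every trajectory. This determines the earlier lists and the positions that contribute to each list for token $j$. Each context of positive rate has infinitely many such positions almost surely. The values at these positions use independent copies of $U_j$. They are therefore independent with the stated distributions, whatever the conditioning. Induction on $j$ proves the first claim.

For $\mathbf z$ consistent with $\mathbf x$, stitching returns $\mathbf z$ exactly when each relevant list $(j,\mathbf{pa}_j)$ starts with $z_j$. This has the probability in Eq. 1 if the rates are positive, and probability zero otherwise. □

The *skeleton* of a successful run records $\mathbf Z^*$ and the sets $J_i=\{j:\tau_j=T_i\}$ for $1\le i\le R$.

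**Lemma 15 (Independent gaps).** *Given the skeleton, $G_1,\dots,G_R$ are independent geometric variables on $\{1,2,\dots\}$ with some parameters $w_i>0$.* □

*Proof.* Fix a skeleton of positive probability with output $\mathbf z$. Say that a trajectory *matches* $j$ if it agrees with $\mathbf z$ on $\mathbf{Pa}_j$. Put $I_i=J_1\cup\dots\cup J_i$. This skeleton occurs with gaps $g_1,\dots,g_R$ exactly when the following hold:

- The first $t_0$ trajectories match no index in $I_R$. For every other non-intervened $j$, they contain a match, and the first one has value $z_j$.
- The $g_i-1$ trajectories strictly between $T_{i+1}$ and $T_i$ match no index in $I_i$.
- Within $I_i$, trajectory $T_i$ matches exactly $J_i$, and it has value $z_j$ for each $j\in J_i$.

These conditions involve disjoint sets of trajectories. Their joint probability is a constant times $\prod_i(1-w_i)^{g_i-1}$, where $w_i$ is the probability of matching some index in $I_i$. The third condition forces $w_i>0$. □

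**Lemma 16 (Kernel bound).** *For $v\in[0,1]$, we have $\varphi_d(v)\le(1+d^2v/3)^{-1}$.* □

*Proof.* Put $a=d+1$ and $v=\sin^2\theta$, with $0<\theta\le\pi/2$. It suffices to show that

$$a^2\csc^2(a\theta)\ge\csc^2\theta+(a^2-1)/3.$$

For $\theta<\pi/a$, use the identity $a^2\csc^2(a\theta)=\sum_{j=0}^{a-1}\csc^2(\theta+j\pi/a)$. The sum over $j\ge1$ is even and convex on $(-\pi/a,\pi/a)$. It is therefore at least its value at zero, which is $(a^2-1)/3$. For $\theta\ge\pi/a$, we have $\csc^2\theta\le a^2/4$, so the right side is less than $a^2$. □

*Proof of Proposition 7.* Given the skeleton, the $K_i$ are independent geometric variables with parameters $v_i=1-(1-w_i)^s$. Eqs. 4 and 5 give

$$\mathbb E[W\mid\text{skeleton}]=S_R(v)=P\Big(\sum_id_iF_i\le B\Big)\in[0,1],\tag{17}$$

where the auxiliary variables $F_i$ are independent and geometric with parameters $1-\varphi_{d_i}(v_i)$. Lemma 14, applied to $\mathcal E$ and its complement, now proves Eq. 6.

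To bound $W$, let $\|\cdot\|$ be the sum of the absolute coefficients in the variables $1-v_i$. This norm is submultiplicative. We have $\varphi_d(v)=\mathsf U_d(\sqrt{1-v})^2/(d+1)^2$, where $\mathsf U_d$ is the Chebyshev polynomial of the second kind. Its recurrence bounds the sum of its absolute coefficients by $3^d$. Hence

$$\|\varphi_d\|\le9^d/(d+1)^2,\qquad\|(1-\varphi_d)/v\|\le d\,\|\varphi_d\|\le9^d.$$

Eq. 4 has at most $2^B$ terms, each of norm at most $9^B$ after division by $\prod_iv_i$. Thus $|W|\le18^B$. □

### A.4 Optimal Group Size

*Proof of Theorem 8.* The lower bound is Theorem 5. For the upper bound, fix a persona of a model in $\Omega(N,\delta)$. By Lemma 14, infinite stitching succeeds almost surely. Let $R(t)$ count the distinct indices $\tau_j>t$. Each is the first occurrence of a reachable context, so

$$\mathbb ER(t)\le N(1-\delta)^t\le Ne^{-\delta t}.\tag{18}$$

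Below, we use only almost-sure success and the last bound in Eq. 18.

**Parameters.** Let

$$\mu=\min\Big\{\frac{\epsilon\log n}{516},\ \sqrt{N/\delta},\ \frac1\delta\Big\},\qquad r=\min\{N,\mu\},\qquad a=\mu/r.$$

For $n\ge n_0$, all three numbers are at least $1$. Choose

$$t_0=\Big\lceil\frac{\log(N/r)}\delta\Big\rceil,\qquad s=\Big\lceil\frac1{a^2r\delta}\Big\rceil,\qquad d_i=\big\lceil a\sqrt{r/i}\,\big\rceil,\qquad B=\Big\lceil\frac{42\mu}\epsilon\Big\rceil.$$

**Population width.** Given the skeleton, Lemma 16 yields $\mathbb EF_i\le1+3/(d_i^2v_i)$. Also, $1/v_i=\mathbb EK_i\le1+1/(sw_i)$. Therefore

$$\sum_id_i\,\mathbb EF_i\le4\sum_{i=1}^Rd_i+\frac3{sa\sqrt r}\sum_{i=1}^R\frac{\sqrt i}{w_i}.\tag{19}$$

We now average over skeletons. Since $\sum_{i\le R}d_i\le R+2a\sqrt{rR}$ and $\mathbb ER\le r$, the first sum has mean at most $3ar$. For the second sum, note that $R(t)=i$ for exactly $G_i$ integers $t\ge t_0$. Jensen's inequality and Eq. 18 give

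$$\mathbb E\sum_i\frac{\sqrt i}{w_i}=\mathbb E\sum_i\sqrt i\,G_i=\sum_{t\ge t_0}\mathbb E\sqrt{R(t)}\le\frac{\sqrt r}{1-e^{-\delta/2}}\le\frac{3\sqrt r}\delta.$$

The right side of Eq. 19 thus has mean at most $12ar+9/(sa\delta)\le21\mu$. Markov's inequality in Eq. 17 gives $\mathbb EW\ge1-\epsilon/2$.

The averaged bounds in Eq. 6 depend only on the group distribution and hold for every persona model. Hence $|\mathcal I_k(\mathcal M)|\le\epsilon/2$.

**Finite samples.** Since $B\le43\mu/\epsilon\le(\log n)/12$, we have $|W|\le n^{1/4}$. Average the two endpoint statistics in Eq. 6 over the $n$ groups, and move each endpoint outward by $e_n=3n^{-1/4}$. By Hoeffding's inequality, each one-sided deviation of size $e_n$ has probability at most $e^{-9/2}<0.012$. The interval is therefore honest. On $\Omega(N,\delta)$, its width is at most $\epsilon/2+3e_n\le\epsilon$ with probability at least $0.98$, provided $n\ge n_0$.

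**Group size.** Our choices give

$$k=t_0+sB\le1+\frac{\log(N/r)}\delta+\frac{43}\epsilon\Big(\mu+\frac1{a\delta}\Big).$$

If $\mu\ge N$, then $r=N$ and $1/(a\delta)=N/(\mu\delta)\ge\mu$. If $\mu<N$, then $a=1$, $r=\mu$, and $\mu\le1/\delta$. In both cases, $k=O_\epsilon(\delta^{-1}\log(1+N/\mu))$. Finally,

$$\frac N\mu=\max\Big\{\frac{516N}{\epsilon\log n},\ \sqrt{N\delta},\ N\delta\Big\},$$

and $\log(1+N\delta)\le2\log(1+\sqrt{N\delta})$. Thus $k=O_\epsilon(\Phi)$. □

*Proof of Corollary 9.* For (a), unweighted stitching has $1-\mathbb EW\le N(1-\delta)^k$. By the finite-sample argument above, $k$ is sufficient once this is at most $\epsilon/2$. Theorem 5(a) gives the matching lower bound.

For (b), each token has at most $1/\delta$ contexts of rate at least $\delta$. Also, $R(t)\le L$. With $\theta=1/\log(e/\delta)$,

$$\mathbb ER(t)\le L^{1-\theta}\big(Le^{-\delta t}/\delta\big)^\theta\le eL\,e^{-\theta\delta t}.$$

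Repeat the preceding proof with $(eL,\theta\delta)$ in place of $(N,\delta)$. □

### A.5 Cost of Full Memory

*Proof of Theorem 10.* Two models have the same group distribution exactly when they give the same expectation to every polynomial of degree at most $k$ in the entries of $P_H$.

**Upper bound.** The case $k=1$ is trivial. For $k\ge2$, put $u_s=P_h(S=s,A=1)$ and

$$q_y(h)=\sum_sP_h(S=s)\,P_h(S=s,A=1,Y=y)\,\frac{1-\varphi_{k-1}(u_s)}{u_s}.$$

The last factor extends to a polynomial, so $q_y$ has degree at most $k$. For every persona, including those with some $u_s=0$,

$$q_y(h)=\sum_sP_h(S=s)\,p_{Y,h}(y\mid s,1)\big(1-\varphi_{k-1}(u_s)\big)\le P_h(Y_{A=1}=y).$$

Thus $\mathcal I_k\subseteq[\mathbb Eq_1,1-\mathbb Eq_0]$. The latter interval has width $\mathbb E\sum_sP_H(S=s)\varphi_{k-1}(u_s)$. On $\Omega_D$, we have $P_h(S=s)\le4u_s$. Eq. 3 gives $u\varphi_{k-1}(u)\le k^{-2}$, so the width is at most $4D/k^2$.

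**Matching moments.** Reserve one prefix, at which $A$ is a fair bit and $Y=0$. Set $Y=0$ whenever $A=0$. For each of the other $D'=D-1$ prefixes, let $r_s\in\mathbb R_+^3$ contain the joint probabilities of $S=s$ with the three events

$$A=0,\qquad(A,Y)=(1,0),\qquad(A,Y)=(1,1).$$

Write $|\cdot|$ for the sum of coordinates. Any $r=(r_s)$ with $|r|\le1$ defines a persona, with the remaining mass on the reserved prefix. Its trajectory distribution is affine in $r$. Its query value is

$$F(r)=\sum_{s:\,r_s\ne0}|r_s|\,\frac{r_{s,3}}{r_{s,2}+r_{s,3}}.$$

We temporarily allow $|r|>1$. Every $r_s$ below is a nonnegative multiple of one of

$$\alpha=(\tfrac34,0,\tfrac14),\qquad\beta=(\tfrac14,\tfrac34,0),\qquad\gamma=(\alpha+\beta)/2,$$

so the action probabilities lie in $[1/4,3/4]$. Let $\pi_1$ be uniform on $\{\alpha,\beta\}$, and let $\pi_0$ be the point mass at $\gamma$. These distributions have the same mean. Their average query values per unit mass are $1/2$ and $1/4$.

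Put $\mu=c_0\min\{1,D'/k^2\}$, where $c_0$ is a small absolute constant. Apply Lemma 13 with $m=k$ and $\eta=1/10$. Define

$$x_0=2\mu/D',\qquad x_j=x_0y_j/\eta,\qquad\lambda_j=\sigma_jx_0/(2x_j).$$

Then $\sum_j|\lambda_j|\le1$. Moreover, $\sum_j\lambda_jx_j=x_0/2$, and $\sum_j\lambda_jx_j^i=0$ for $2\le i\le k$.

For $b\in\{0,1\}$, define a distribution $\nu_b$ with independent blocks $r_s$. With probability $|\lambda_j|$, set $r_s=x_j\xi$, where $\xi\sim\pi_b$ if $\lambda_j>0$ and $\xi\sim\pi_{1-b}$ otherwise. With the remaining probability, set $r_s=0$.

For a homogeneous polynomial $q$ in one block, of degree $1\le i\le k$, the expectations differ by

$$\Big(\sum_j\lambda_jx_j^i\Big)\big(\mathbb E_{\pi_1}q-\mathbb E_{\pi_0}q\big)=0.$$

By independence, $\nu_0$ and $\nu_1$ agree on all polynomials of degree at most $k$. Each summand of $F$ is homogeneous of degree one, so the same calculation gives $\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F=\mu/4$.

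**Restoring the mass constraint.** Let $\theta=\eta/(8kx_0)=D'/(160k\mu)\ge k/(160c_0)$. Using $e^z-1\le ze^z$ and Eq. 10,

$$\mathbb Ee^{\theta|r_s|}\le1+\frac{\theta x_0}2\sum_j|\sigma_j|e^{y_j/(8k)}\le1+\theta x_0.$$

Hence $\mathbb Ee^{\theta|r|}\le e^{2\theta\mu}$ under both distributions. For small $c_0$, we have $\mu\le1/4$ and $\theta\ge8k$. Therefore

$$\Delta:=\mathbb E\big[e^{2k|r|}\mathbf 1\{|r|>1\}\big]\le e^{2k-\theta+2\theta\mu}\le e^{-\theta/4}.$$

Since $\mu\ge c_0/k^2$, one sufficiently small $c_0$ ensures $\Delta\le\mu/100$ for all $k$ and $D$.

Replace each atom $r$ with $|r|>1$ by its Lagrange extrapolation from the points $(i/k)\,r/|r|$, for $0\le i\le k$. This preserves the integral of every polynomial of degree at most $k$. The absolute values of the extrapolation weights sum to at most

$$\sum_{i=0}^k\frac{(k|r|)^k}{i!\,(k-i)!}\le(2e|r|)^k\le e^{2k|r|}.$$

We obtain signed measures $\tilde\nu_b$ on valid personas, each with total variation norm at most $1+\Delta$. Since $0\le F(r)\le|r|$, the replacement changes each integral of $F$ by at most $2\Delta$.

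The difference $\tilde\nu_1-\tilde\nu_0$ annihilates all polynomials of degree at most $k$. Its integral of $F$ is at least $\mu/4-4\Delta\ge\mu/5$. Its positive and negative parts have equal mass, at most $2$. Normalizing these parts gives two models in $\Omega_D$ with the same group distribution and query values at least $\mu/10$ apart. Since $D'\ge D/2$, the lower bound follows. □

### A.6 Cost of a Second World

*Proof of Theorem 11.* **Upper bound.** If any model on the diagram satisfies the rate condition, there are at most $L/\delta$ contexts. Put

$$\xi=\frac\epsilon{16L},\qquad m=\Big\lceil\frac1{2\xi^2}\log\frac{16L}{\delta\epsilon}\Big\rceil,\qquad k=\lceil2m/\delta\rceil.$$

For each context seen at least $m$ times in a group, average the first $m$ entries of its list. Let $\mathcal C$ contain the unconfounded SCMs whose conditional probabilities are within $\xi$ of all these averages. Let $\hat l$ and $\hat u$ be the infimum and supremum of the query over $\mathcal C$.

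By Lemma 14 and Hoeffding's inequality, the SCM obtained by fixing $H=h$ belongs to $\mathcal C$ with probability at least $1-\epsilon/8$. For every persona model, it follows that

$$\mathbb E\hat l-\epsilon/8\le P^{\mathcal M}(Q)\le\mathbb E\hat u+\epsilon/8.$$

Under the rate condition, every context is seen at least $m$ times, except with probability at most $(L/\delta)e^{-m/4}\le\epsilon/8$. When both events hold, every member of $\mathcal C$ has conditional probabilities within $2\xi$ of the true ones.

Using fresh private noise, modify such a member so that its conditional probabilities are exactly the true ones. Its response at each context need only change with probability at most $2\xi$. The modified SCM has distribution $P_h$. In each world, the context at token $j$ is independent of the noise for token $j$. A union bound over the first changed token shows that the query changes by at most $4L\xi=\epsilon/4$.

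Consequently, $\mathbb E\hat u\le\mathbb E\,u(H)+\epsilon/2$ and $\mathbb E\hat l\ge\mathbb E\,l(H)-\epsilon/2$. Average $\hat l$ and $\hat u$ over groups and move each endpoint outward by $\epsilon/4$. For $n\ge n_0$, both averages are within $\epsilon/8$ of their means with probability at least $0.95$. This gives honesty and the required containment. For $n=\infty$, use the expectations themselves.

**Lower bound.** Use $T=\lfloor L/2\rfloor$ disjoint edges $A_t\to Y_t$, with an isolated fair token if $L$ is odd. The actions are independent fair bits, so all rates are at least $1/2$. A persona is a vector $(x_1,\dots,x_T)$, and

$$Y_t=\mathbf 1\{U_t\le\tfrac12+x_tA_t\},\qquad U_t\sim\mathrm{Unif}[0,1].$$

The query asks whether all outcomes agree under $do(\mathbf A=\mathbf 0)$ and $do(\mathbf A=\mathbf 1)$. Given the persona, its value is $\prod_t(1-|x_t|)$. This is also $u(h)$, since each pair of potential outcomes is maximally coupled.

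Apply Lemma 13 with $\eta=1/400$ and $1\le m\le T/160$. The signed measure with mass $\sigma_j$ at $y_j$ and mass $-1$ at $0$ annihilates polynomials of degree at most $m$. Let $\nu_+$ and $\nu_-$ be its normalized positive and negative parts. Each normalizing mass is at least $1$.

In model $\mathcal M_\pm$, draw the $x_t$ independently. Each has a fair sign and magnitude $40\sqrt y/T$, where $y\sim\nu_\pm$. Then $|x_t|\le\beta:=80m/T\le1/2$, and the two distributions of $x_t$ have the same moments through degree $2m+1$.

Under $\nu_+$, we always have $y\ge\eta$, so $|x_t|\ge2/T$. The oracle interval of $\mathcal M_+$ therefore lies in $[0,e^{-2}]$. Under $\nu_-$, Eq. 10 gives $\mathbb E\sqrt y\le2\eta$. Hence

$$P^{\mathcal M_-}(Q)\ge1-80\eta=0.8>e^{-2}+\epsilon.$$

By Lemma 12, no $k$ for which the group distributions are within $1/(2n)$ can meet the requirement defining $k^\times$.

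For $k\le2m+1$, the group distributions coincide. Taking $m=\lfloor T/160\rfloor$ gives $k^\times\ge T/160$. This bound is trivial when $T<160$.

For finite $n$, take $m=\lceil\log_2(nL)\rceil$. If $m>T/160$, the preceding bound already gives $k^\times\gtrsim T^2/m$. Otherwise, condition on the actions. The coordinates $t$ are independent, and each provides at most $k$ Bernoulli$(1/2+x_t)$ observations. Relative to the uniform distribution, their density has Fourier coefficient $\mathbb E(2x_t)^i$ on each set of size $i$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$\sum_{i>2m}\binom ki(2\beta)^{2i}\le\sum_{i>2m}\Big(\frac{4ek\beta^2}i\Big)^i\le4^{-m},$$

provided $4ek\beta^2\le m$. The group distributions are then at total variation distance at most $T2^{-m}/2\le1/(2n)$. Hence $k^\times>m/(4e\beta^2)\gtrsim L^2/\log(nL)$. □

## B Background and Related Work

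**Panel bounds.** The closest earlier results concern a single treatment. Chernozhukov et al. (2013) use a unit's outcomes when the treatment appears in its record and worst-case values otherwise. Unweighted stitching extends this idea to a sequence of mechanisms. Lee & Weidner (2026) construct signed polynomial weights that give valid bounds without overlap. Proposition 7 rests on the same principle, with weights that handle many adaptively chosen contexts supplied by the same trajectories. Polynomial approximation also underlies results for more structured panel models (Davezies et al., 2021; Beyhum et al., 2026). To our knowledge, the joint dependence in Eq. 7 and the rates in Eqs. 8 and 9 are new.

**Grouped observations.** Weinstein & Blei (2024) develop graphical identification for hierarchical data with infinitely many observations per unit. De Paula & Tamer (2026) explain how short panels identify moments of individual choice probabilities. Vandermeulen & Scott (2019) identify mixtures with $m$ components from groups of size $2m-1$. Our bounds require no limit on the number of personas and do not recover their distribution.

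**Stitching and extrapolation.** Building rollouts from logged transitions is established in reinforcement learning (Fonteneau et al., 2013; Mandel et al., 2016). Lemma 14 is a version of the familiar queue argument for this construction. Signed weights that gain a logarithmic factor appear in the estimation of unseen species (Orlitsky et al., 2016; Wu & Yang, 2019). The square-root gain from a scan with few useful observations was suggested by the quantum query bound of Lin & Lin (2016).

**Lower-bound techniques.** The covering construction adapts the standard logarithmic integrality gap for set cover. Nodes at squares appear in the dual polynomial of Špalek (2008). The correction factor in Eq. 13 adapts the direct-product technique of Sherstov (2012). Removing excess mass from a product witness, as in App. A.5, follows the strategy of Bun et al. (2018); here we extrapolate along rays to obtain a bound without logarithmic loss. Moment matching for absolute values, used in App. A.6, is a standard method in functional estimation (Cai & Low, 2011).
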